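\documentclass{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{myth}{Theorem}
\newtheorem{mylma}{Lemma}[section]
\newtheorem{mypro}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{myex}{Example}

\begin{document}

\title{A Characterization of Distance-based Belief Fusion by Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belief fusion operators are specified by the IC postulates of Konieczny and
Pino P\'erez, but they are constructed by aggregating distances. We study when
an operator satisfying the postulates has a distance behind it. The test is
whether it can be extended, conservatively and symmetrically, to several
disjoint copies of its vocabulary. For consistent belief bases over a finite
vocabulary with $n$ possible worlds, we show that an extension to three copies
makes an IC operator distance-based. An extension to $n$ copies exists if and
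only if the operator is distance-based with a separable aggregation function.
This characterizes the family containing the sum, leximax and leximin
operators, with no distance given in advance, no Archimedean axiom, and no
symmetry assumed inside the vocabulary. The number $n$ is optimal up to a
constant factor. One further postulate on three copies characterizes the
leximax operators. Finally, the IC postulates alone do not yield a distance.
Over any finite vocabulary of at least four atoms there is an arbitration
operator which is not distance-based, and no set of universal postulates of
bounded size separates the distance-based IC operators from the others.
\end{abstract}

\section{Introduction}

An agent who collects information from several sources has to resolve their
conflicts. The usual method is to measure how far each possible world is from
each source, aggregate these distances, and keep the best worlds. Aggregation
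by the sum gives merging by majority \cite{lm}, the leximax order gives
arbitration \cite{kp}, and the leximin order gives disjunctive merging
\cite{ekm}. A general theory of such constructions is developed in \cite{klm}.

A second approach starts from the properties that a merged belief should have.
Its standard form is the list of postulates (IC0)--(IC8) for merging under
integrity constraints \cite{kp}. The operators satisfying them are represented
by syncretic assignments, which attach an ordering of the worlds to every
multi-set of sources. This representation constrains infinitely many orderings
without saying how they are generated.

Both approaches appear in Liau's modal framework for belief fusion \cite{liau}.
His models for majority merging carry a distance between worlds, whereas his
models for general merging carry a syncretic assignment. In both, the worlds
are abstract points, with no Hamming distance or other geometry supplied by a
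valuation. The framework thus raises a basic question. When does a model of the
second kind come from a distance? For revision, it is known that the postulates
do not guarantee a distance \cite{lms}. For merging, there is in addition a
fairness postulate, which links the orderings of different sources. Mata
D\'{\i}az and Pino P\'erez \cite{mp} observe that the only known merging
operators satisfying it are defined by distances; see also \cite{bloch}.

We answer the question by means of a property that does not mention distances.
Suppose that an operator merges reports about the symptoms of one patient. It
should be possible to extend it to reports about $k$ patients, so that the
postulates still hold, the patients are treated alike, and reports about a
single patient are merged as before. We call such an extension a $k$-th power.
Nothing else is prescribed for reports that concern several patients. For an IC
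operator on consistent bases over a finite set of $n$ worlds, our results are
the following.
\begin{enumerate}
\item It has an $n$-th power iff it has all powers, iff it is distance-based
with a separable aggregation function (Theorem \ref{thm1}). Separability is the
usual hypothesis under which aggregated distances are shown to satisfy the
postulates, so this is a converse to the standard construction.
\item If it has a third power, then it is distance-based (Theorem \ref{thm2}).
It is a leximax operator iff some third power protects minorities
(Theorem \ref{thm3}).
\item A $k$-th power does not guarantee separability when $n\geq 6k+2$
(Theorem \ref{thm4}).
\item Without powers there may be no distance at all. This happens for every
$n\geq 15$, even under the arbitration postulate, and universal postulates of
bounded size cannot exclude it for all $n$ while admitting the distance-based
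operators (Theorem \ref{thm5} and Corollary \ref{cor2}).
\end{enumerate}
A version of the first result holds for infinite sets of worlds, as the modal
semantics requires.

Section \ref{sec2} fixes the notation. Sections \ref{sec3} and \ref{sec4}
present the results on powers, and section \ref{sec5} presents the arbitration
operator without a distance. Earlier work is compared with ours in section
\ref{sec6}, and the last section states what remains open. The proofs of the
proposition and the theorems are collected in the appendix.

\section{Logical Preliminary}\label{sec2}

\subsection{General merging}

Let $W$ be a set of at least two worlds. A {\em belief state\/} is a nonempty
subset of $W$, and a {\em profile\/} is a finite multi-set of belief states. We
write $E+F$ for multi-set union and $mE$ for the union of $m$ copies of $E$. A
state is identified with the profile containing it alone.

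An {\em assignment\/} maps each profile $E$ to a total pre-order $\leq_E$ on
$W$, with strict part $<_E$ and equivalence $\approx_E$. By convention, the
empty profile ties all worlds. The assignment is {\em syncretic\/} if it
satisfies the following conditions.
\begin{description}
\item[S1.] If $a,b\in\bigcap E$, then $a\approx_E b$.
\item[S2.] If $a\in\bigcap E$ and $b\notin\bigcap E$, then $a<_E b$.
\item[S3.] For all states $U,V$ and each $a\in U$, there is $b\in V$ with
$b\leq_{U+V}a$.
\item[S4.] If $a\leq_E b$ and $a\leq_F b$, then $a\leq_{E+F}b$.
\item[S5.] If $a<_E b$ and $a\leq_F b$, then $a<_{E+F}b$.
\end{description}
Here S3 expresses fairness. The arbitration condition concerns two states
$U,V$.
\begin{description}
\item[Arb.] If $a<_U b$, $a<_V c$ and $b\approx_{U+V}c$, then $a<_{U+V}b$.
\end{description}

When $W$ is the set of valuations of a finite vocabulary, we identify formulas
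with their sets of models. The representation theorem of \cite{kp} says that an
operator $\Delta$ on nonempty profiles of consistent bases satisfies
(IC0)--(IC8) iff
\[\Delta_\mu(E)=\min(\mu,\leq_E)\]
for a syncretic assignment. Such a $\Delta$ is an {\em IC operator}. It is an
{\em arbitration operator\/} iff the assignment also satisfies Arb. The
assignment is recovered from the constraints $\mu$ with two models, so we work
with assignments and use the same adjectives for their operators.

\subsection{Distance-based merging}

Let $\Gamma$ be a linearly ordered abelian group. A {\em $\Gamma$-distance\/}
is a symmetric map $d:W\times W\to\Gamma$ such that $d(a,a)=0$, $d(a,b)>0$ for
$a\neq b$, and
\[d(a,U)=\min_{u\in U}d(a,u)\]
exists for every world $a$ and state $U$. The last requirement is automatic for
finite $W$. As is customary in belief merging, the triangle inequality is not
required.

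Suppose that $W$ is finite and $d$ is a real distance. An {\em aggregation
function\/} $f$ maps nonempty finite tuples of values of $d$ to nonnegative
reals. It is symmetric and non-decreasing in each argument, it vanishes exactly
on tuples of zeros, and it satisfies $f(t)=t$ on tuples of length one (cf.\
\cite{klm}). An assignment is {\em distance-based\/} if there are such $d$ and
$f$ for which, whenever $E=U_1+\cdots+U_m$,
\[a\leq_E b\quad\mbox{iff}\quad
f(d(a,U_1),\ldots,d(a,U_m))\leq f(d(b,U_1),\ldots,d(b,U_m)).\]
We call $f$ {\em separable\/} if
\[f({\bf s})\leq f({\bf t})\quad\mbox{iff}\quad f({\bf s},r)\leq f({\bf t},r)\]
for all tuples ${\bf s},{\bf t}$ of equal length and all values $r$. The two
directions are known as composition and decomposition.

For arbitrary $W$, an assignment is {\em additive\/} if there is a
$\Gamma$-distance $d$, for some $\Gamma$, such that $a\leq_E b$ iff
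$d(a,E)\leq d(b,E)$. Here $d(a,E)=\sum_{U\in E}d(a,U)$, counted with
multiplicities. The following facts are elementary.

\begin{mypro}\label{prop1}
Every additive assignment is syncretic. For finite $W$, an assignment is
additive iff it is distance-based with a separable aggregation function.
\end{mypro}

\begin{myex}\label{ex1}
{\rm The {\em leximax\/} assignment of a real distance sorts the numbers
$d(a,U_j)$ in decreasing order and compares the lists lexicographically. The
{\em leximin\/} assignment sorts them in increasing order. Let
$0=r_0<r_1<\cdots<r_l$ be the values of $d$, and write $\alpha\ll\beta$ when
every multiple of $\alpha$ is below $\beta$. Leximax is additive, since we can
replace each positive $r_j$ by a generator $e_j$, with $0<e_1\ll\cdots\ll e_l$.
For leximin, replace it by $e_1+\cdots+e_j$, with $0<e_l\ll\cdots\ll e_1$.
$\Box$}
\end{myex}

\section{Replication of the Vocabulary}\label{sec3}

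The worlds of $k$ disjoint copies of a vocabulary form the set $W^k$. For a
state $U\subseteq W$, let $U^{(i)}=\{x\in W^k\mid x_i\in U\}$ be the same belief
expressed in the $i$-th copy. The profile $E^{(i)}$ is obtained by applying
this to each member of $E$.

A {\em $k$-th power\/} of an assignment $\leq$ on $W$ is a syncretic assignment
$\preceq$ on $W^k$ with two properties.
\begin{description}
\item[P1.] For every $i$ and every profile $E$ over $W$,
$x\preceq_{E^{(i)}}y$ iff $x_i\leq_E y_i$.
\item[P2.] For every permutation $\sigma$ of the coordinates and every profile
$F$ over $W^k$, $x\preceq_F y$ iff $\sigma x\preceq_{\sigma F}\sigma y$.
\end{description}
In terms of operators, P1 says that if the sources and the constraint use only
one copy of the vocabulary, then the result is the one given by the original
operator. P2 says that the names of the copies do not matter. The atoms within
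one copy may be treated as differently as we like.

We also need a condition internal to $W$. A finite family of triples
$(a_j,b_j,E_j)$ is {\em balanced\/} if, for every world $w$,
\[\sum_{j:\,a_j=w}E_j=\sum_{j:\,b_j=w}E_j.\]
An assignment satisfies the {\em balance condition\/} if, in every balanced
family with $a_j\leq_{E_j}b_j$ for all $j$, all these comparisons are ties.

\begin{myth}\label{thm1}
For a syncretic assignment on a finite or infinite set $W$, the following are
equivalent.
\begin{enumerate}
\item It is additive.
\item It has a $k$-th power for every $k\geq1$.
\item It satisfies the balance condition.
\end{enumerate}
If $W$ is finite, they are also equivalent to each of the following.
\begin{enumerate}
\item[4.] It has a $k$-th power for some $k\geq|W|$.
\item[5.] It is distance-based with a separable aggregation function.
\end{enumerate}
\end{myth}

The idea is to list the relevant worlds in a single tuple and to compare this
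tuple with its cyclic shift. Every comparison in a balanced family can be
transferred to this one pair of worlds of the power. There the comparisons can
be added by S4 and S5, and the symmetry forces their total to be a tie.

In the notation of \cite{liau}, the theorem reads as follows. If the assignment
of a general merging model has all powers, then there is a $\Gamma$-distance
$d$ such that, for every world $u$ and group of agents $G$,
\[w\leq^u_G w'\quad\mbox{iff}\quad
\sum_{i\in G}d(w,{\cal R}_i(u))\leq\sum_{i\in G}d(w',{\cal R}_i(u)).\]
Thus $[\triangle_\top(G)]$ is his majority modality with unit weights, except
that the distances lie in $\Gamma$ and need not be real.

Powers also arise naturally in database merging. Consider the Boolean
combinations of ground atoms built from predicates of positive arity and
infinitely many constants. An operator on this language is {\em generic\/} if
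it commutes, up to equivalence, with all permutations of the constants. It is
{\em local\/} if its output can always be expressed with the atoms occurring in
its input.

\begin{mycor}\label{cor1}
A generic and local operator satisfying {\rm (IC0)--(IC8)} is distance-based,
with a separable aggregation function, on every finite set of ground atoms.
\end{mycor}
{\bf Proof}: By locality, the restriction to a finite set $P$ of atoms is an IC
operator. Renaming the constants of $P$ gives $k$ copies of $P$ with pairwise
disjoint sets of constants. By genericity, the restriction to their union is a
$k$-th power. Now apply Theorem \ref{thm1}. $\Box$

\section{A Bounded Number of Copies}\label{sec4}

If separability is not demanded, a fixed number of copies is enough.

\begin{myth}\label{thm2}
If a syncretic assignment on a finite set has a $k$-th power for some
$k\geq3$, then it is distance-based.
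\end{myth}

Two copies allow us to weigh a loss in one merging problem against a loss in an
unrelated one. The third copy makes these comparisons transitive. Both $d$ and
$f$ are then read off the resulting scale.

The same scale yields a characterization of leximax arbitration. We say that an
assignment {\em protects minorities\/} if it satisfies the next condition.
\begin{description}
\item[Min.] If $x\in U$, $y\in V$ and $x<_{U+V}y$, then $x<_{U+mV}y$ for all
$m\geq1$.
\end{description}
Thus, if the proposal of one party beats that of another when each has one
voice, the loser cannot reverse the decision by repeating its opinion.

\begin{myth}\label{thm3}
A syncretic assignment on a finite set is the leximax assignment of some real
distance iff it has a third power that protects minorities.
\end{myth}

For separability in general, the number of copies in Theorem \ref{thm1} cannot
be reduced by more than a constant factor.

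\begin{myth}\label{thm4}
Let $k\geq1$ and let $W$ be finite with $|W|\geq6k+2$. Then some syncretic
assignment on $W$ has a $k$-th power but is not additive.
\end{myth}

For $k\geq3$, these assignments are distance-based by Theorem \ref{thm2}. Hence
there are distance-based IC operators that have no separable representation,
whatever distance is chosen.

\section{Arbitration without Distance}\label{sec5}

We now show that some assumption beyond the postulates is necessary. A {\em
query\/} is a pair $(E,\mu)$ consisting of a profile and a subset of $W$. Its
{\em answer\/} is $\min(\mu,\leq_E)$.

\begin{myth}\label{thm5}
For every $n\geq15$ there is a syncretic assignment on $W={\mathbb Z}_n$ that
satisfies {\rm Arb} and has the following properties.
\begin{enumerate}
\item For every $a\in W$, $a-1<_{\{a\}}a+1$. Consequently, the assignment is
not distance-based.
\item For any $m<n/7$ queries, some additive assignment satisfying {\rm Arb}
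gives the same answers to them.
\end{enumerate}
\end{myth}

The consequence in the first part is immediate, since a distance would satisfy
\[d(0,1)<d(1,2)<\cdots<d(n-1,0)<d(0,1).\]
Of the properties of $f$, this uses only $f(t)=t$. The difficulty is to extend
the cyclic pattern to all profiles while keeping transitivity, S1--S5 and Arb.
The case $n=16$ gives an arbitration operator over four atoms.

\begin{myex}
{\rm Use this assignment in a general merging model of \cite{liau}, with one
agent and ${\cal R}_1(a)=\{a\}$. Let the atom $p_a$ be true exactly at $a$.
Then
\[\bigwedge_{a\in W}\bigl(p_a\supset
[\triangle_{p_{a-1}\vee p_{a+1}}(\{1\})]\,p_{a-1}\bigr)\]
is valid in the model. It ceases to be valid if the assignment is replaced by
any distance-based one. $\Box$}
\end{myex}

Say that a postulate has {\em width\/} $m$ if each violation is witnessed by at
most $m$ queries, in the sense that every operator over the same vocabulary
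with the same answers to them also violates it. This covers any postulate that
quantifies universally over profiles and formulas and contains at most $m$
occurrences of $\Delta$. The occurrences may be nested, and the profiles may be
arbitrarily large.

\begin{mycor}\label{cor2}
Let $\Sigma$ be a set of postulates of width $m$ satisfied by all additive
arbitration operators. Over every finite vocabulary with more than
$\max(14,7m)$ worlds, $\Sigma$ is satisfied by an arbitration operator that is
not distance-based.
\end{mycor}
{\bf Proof}: If the operator of Theorem \ref{thm5} violated a member of
$\Sigma$, then by the second part of that theorem an additive arbitration
operator would violate it too. $\Box$

In particular, no set of postulates of bounded width characterizes, over all
finite vocabularies, either the distance-based IC operators or the separable
ones.

\section{Related works}\label{sec6}

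\subsection{Characterizations of merging operators}

That aggregated distances satisfy the postulates, under suitable conditions on
the aggregation, is shown in \cite{kp,klm}. In the converse direction,
particular operators have been characterized by additional postulates, for
example by an independence condition in \cite{kms} and by a cancellation
property from voting theory in \cite{efkp}. Konieczny and Pino P\'erez also
showed that certain merging operators built from revision operators are fair
only when they come from a distance (see the discussion in \cite{mp}). The step
in our proof of Theorem \ref{thm1} that turns scores into distances uses the
same idea. Language independence has been studied as a property of belief
change operators by Marquis and Schwind \cite{ms}. We know of no earlier use of
symmetric copies of a vocabulary to derive a distance.

\subsection{Distance-based revision}

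Lehmann, Magidor and Schlechta \cite{lms} characterize distance-based revision
by a loop condition of unbounded length. Schlechta \cite{sch} and Ben-Naim
\cite{bn} use long cycles to prove that finite characterizations are
impossible, and the cyclic pattern of Theorem \ref{thm5} is inspired by their
examples. Those examples concern a single source. In merging, one profile can
involve the entire cycle, and its ordering must be transitive and agree with
S3--S5. The independent chord lengths in our construction are introduced to
meet these requirements.

\subsection{Additive measurement and voting}

The balance condition is a cancellation condition of the kind introduced by
Kraft, Pratt and Seidenberg \cite{kps} and by Scott \cite{scott}. The passage
from it to additive scores is their standard argument. Our contribution there
is to derive the condition from a power. The comparison of losses in the proof
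of Theorem \ref{thm2} is a form of difference measurement \cite{klst}.

Conditions like S4 and S5 lead to scoring rules in the work of Young
\cite{young} and Pivato \cite{piv}, the latter with scores in ordered groups.
Those characterizations of scoring rules assume neutrality among the
alternatives. Gilboa and Schmeidler \cite{gs} obtain real scores from an
Archimedean axiom and a diversity axiom. We assume none of these on $W$.

\section{Conclusions and Further Researches}

Over sufficiently large finite vocabularies, the separable operators form a
proper subclass of the distance-based IC operators, which form a proper
subclass of all IC operators. Replication accounts for the special position of
the familiar operators. Three copies of the vocabulary force a distance, and
the operators that admit arbitrarily many copies are exactly the separable
ones.

We have not determined whether two copies already force an operator to be
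distance-based. Nor do we know the exact number of copies that forces
separability on $n$ worlds; it exceeds $(n-2)/6$ and is at most $n$. It would
also be useful to have an analogue of Theorem \ref{thm3} for leximin.

\appendix
\section{Proofs of the Proposition and Theorems}

In a power, we write $\prec$ for strict preference and $\sim$ for a tie. The
following observations are used throughout.

\begin{mylma}\label{lma1}
Every syncretic assignment has the following properties.
\begin{enumerate}
\item If $a\approx_F b$, then $a$ and $b$ compare under $E+F$ as they do under
$E$.
\item For every world $a$ and state $U$, we have $a\leq_{U+\{a\}}u$ for all
$u\in U$, with a tie for some $u\in U$. In particular,
$a\approx_{\{a\}+\{b\}}b$.
\end{enumerate}
\end{mylma}
{\bf Proof}: The first part follows from S4 and S5. For the second, apply S3 to
the states $U$ and $\{a\}$ in both orders. $\Box$

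\begin{mylma}\label{lma2}
Let $\preceq$ be a power of $\leq$.
\begin{enumerate}
\item If $F=\sum_iE_i^{(i)}$ and $x_i\leq_{E_i}y_i$ for all $i$, then
$x\preceq_F y$, strictly if some hypothesis is strict. In particular,
comparisons under $F$ do not depend on the coordinates $i$ with $E_i$ empty.
\item If a permutation $\sigma$ of the coordinates fixes a profile $F$, then
$x\sim_F\sigma x$ for all $x$.
\end{enumerate}
\end{mylma}
{\bf Proof}: The first part follows from P1, S4 and S5. If $x\prec_F\sigma x$,
then P2 gives $x\prec_F\sigma x\prec_F\sigma^2x\prec_F\cdots$, which is
impossible because $\sigma$ has finite order. The reverse inequality is
excluded in the same way. $\Box$

\subsection{Proof of Proposition \ref{prop1}}

For an additive assignment, only S3 needs comment. Given $a\in U$, choose
$b\in V$ nearest to $a$. Then $d(b,U+V)\leq d(b,a)=d(a,U+V)$.

Let $W$ be finite and let $d$ be a $\Gamma$-distance. The finite sums of values
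of $d$ form a countable linear order with least element $0$. Choose a strictly
increasing map $\phi$ from this order to the nonnegative rationals with
$\phi(0)=0$. The real distance $\phi\circ d$ and the separable aggregation
function
\[f(\phi(\gamma_1),\ldots,\phi(\gamma_m))=\phi(\gamma_1+\cdots+\gamma_m)\]
represent the additive assignment of $d$.

Conversely, let $f$ be separable. Let $A$ be the free abelian group on the
nonzero values of $d$, and let $[{\bf s}]\in A$ be the formal sum of the
nonzero entries of a tuple $\bf s$. Every element of $A$ is $[{\bf t}]-[{\bf
s}]$ for some nonempty tuples of equal length. Call it nonnegative if $f({\bf
s})\leq f({\bf t})$.

This is well defined. If $[{\bf t}']-[{\bf s}']$ is another such expression,
then $({\bf t},{\bf s}')$ is a permutation of $({\bf t}',{\bf s})$, so
\begin{align*}
f({\bf s})\leq f({\bf t})
&\iff f({\bf s},{\bf s}')\leq f({\bf t},{\bf s}')\\
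&\iff f({\bf s}',{\bf s})\leq f({\bf t}',{\bf s})
\iff f({\bf s}')\leq f({\bf t}').
\end{align*}
The nonnegative elements are closed under addition, because $f({\bf s})\leq
f({\bf t})$ and $f({\bf s}')\leq f({\bf t}')$ imply $f({\bf s},{\bf s}')\leq
f({\bf t},{\bf s}')\leq f({\bf t},{\bf t}')$. For each $g\in A$, at least one
of $g,-g$ is nonnegative. Factoring out the elements for which both are gives a
linearly ordered group. Since $f(t)=t$, the map $t\mapsto[t]$ is strictly
increasing on the values of $d$. Hence $[d(a,b)]$ is a distance, and it
represents the assignment additively. $\Box$

\subsection{Proof of Theorem \ref{thm1}}

For finite $W$, statements 1 and 5 are equivalent by Proposition \ref{prop1},
and 2 implies 4. Three implications remain.

\medskip\noindent{\em 1 implies 2.}
Put $D(x,y)=\sum_id(x_i,y_i)$ on $W^k$. Each set $\{d(a,b)\mid b\in W\}$ is
well ordered, by the definition of a distance. A finite sum of well-ordered
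subsets of $\Gamma$ is well ordered, because every sequence of tuples from them
has a subsequence that is non-decreasing in each coordinate. So the required
minima exist, and $D$ is a distance. Its additive assignment is syncretic and
satisfies P2. It satisfies P1 since $D(x,U^{(i)})=d(x_i,U)$.

\medskip\noindent{\em Each of 2 and 4 implies 3.}
Let $(a_j,b_j,E_j)$ be a balanced family with $a_j\leq_{E_j}b_j$ for all $j$.
Triples with $a_j=b_j$ may be discarded. List the distinct worlds occurring in
the family as $w_i$, $i\in{\mathbb Z}_n$, and take a power with at least $n$
coordinates. We index $n$ of them by ${\mathbb Z}_n$ and hold any others fixed.
Define $x$ and $z$ by
\[x_i=w_i,\qquad z_i=w_{i+1}.\]

Fix $j$, and let $a_j=w_r$ and $b_j=w_s$. Let $I_j$ be the cyclic interval
$\{r,r+1,\ldots,s-1\}$, and put $F_j=\sum_{i\in I_j}E_j^{(i)}$. Let $y$ be
obtained from $x$ by replacing its $r$-th coordinate with $w_s$. By Lemma
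\ref{lma2}.1, $x\preceq_{F_j}y$, strictly if $a_j<_{E_j}b_j$. On $I_j$, both
$y$ and $z$ list the worlds $w_{r+1},\ldots,w_s$ in some order. Since $F_j$
involves only these coordinates and is fixed by their permutations, Lemma
\ref{lma2} gives $y\sim_{F_j}z$. Hence
\begin{equation}\label{eq1}
x\preceq_{F_j}z,\quad\mbox{strictly if }a_j<_{E_j}b_j.
\end{equation}

Now let $F=\sum_jF_j$. Then $F=\sum_iG_i^{(i)}$, where $G_i=\sum_{j:\,i\in
I_j}E_j$. In passing from $i-1$ to $i$, we enter $I_j$ exactly when $a_j=w_i$
and leave it exactly when $b_j=w_i$. Therefore
\[G_i+\sum_{j:\,b_j=w_i}E_j=G_{i-1}+\sum_{j:\,a_j=w_i}E_j.\]
Since the family is balanced, all the $G_i$ are equal. So $F$ is fixed by the
cyclic shift, and $x\sim_Fz$ by Lemma \ref{lma2}.2. By (\ref{eq1}), S4 and S5,
none of the original comparisons is strict.

\medskip\noindent{\em 3 implies 1.}
Let $L$ be the rational vector space with a basis element $\langle a,U\rangle$
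for each world $a$ and state $U$. Put $\langle a,E\rangle=\sum_{U\in E}\langle
a,U\rangle$. Let $C$ consist of the nonnegative rational combinations of the
vectors $\langle b,E\rangle-\langle a,E\rangle$ with $a\leq_Eb$. If $a<_Eb$,
then $\langle a,E\rangle-\langle b,E\rangle\notin C$. Otherwise, clearing
denominators would give a balanced family of weak comparisons containing a
strict one.

In $\Gamma=L/(C\cap-C)$, the image of $C$ is a pointed cone, that is, it
contains no pair of opposite nonzero vectors. By Zorn's lemma it lies in a
maximal pointed cone $P$. If neither $v$ nor $-v$ belonged to $P$, then
$P+{\mathbb Q}_{\geq0}v$ would be a larger pointed cone. So $P$ orders $\Gamma$
linearly. Writing $s(a,E)$ for the image of $\langle a,E\rangle$, we obtain
\[a\leq_Eb\quad\mbox{iff}\quad s(a,E)\leq s(b,E).\]

By S1, $s(\cdot,U)$ is constant on $U$. Subtracting this constant changes no
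comparison, so we may assume that $s(\cdot,U)$ vanishes on $U$. By S2 it is
positive elsewhere. Define $d(a,b)=s(a,\{b\})$. The tie
$a\approx_{\{a\}+\{b\}}b$ says that $d$ is symmetric. Lemma \ref{lma1}.2 says
that $s(a,U)\leq d(u,a)$ for all $u\in U$, with equality for some $u$. Thus $d$
is a $\Gamma$-distance and $s(a,U)=d(a,U)$. $\Box$

\subsection{Proof of Theorem \ref{thm2}}

By Lemma \ref{lma2}.1, we may omit from a tuple the coordinates that the
profile does not involve.

\medskip\noindent{\em Step 1: a scale of differences.}
A {\em difference\/} is a triple $(a,p,E)$ of two worlds and a profile over
$W$. Intuitively, it measures how much worse $a$ is than $p$ for $E$. Define
\[(a,p,E)\sqsubseteq(b,q,F)\quad\mbox{iff}\quad
(a,q)\preceq_{E^{(1)}+F^{(2)}}(p,b).\]
By P2, any two distinct coordinates may be used here. Exchanging the two
coordinates shows that $(b,q,F)\sqsubseteq(a,p,E)$ iff
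$(p,b)\preceq_{E^{(1)}+F^{(2)}}(a,q)$. Hence $\sqsubseteq$ is total.

Given a third difference $(c,r,G)$, consider the worlds
\[(a,q,r),\qquad(p,b,r),\qquad(p,q,c)\]
under $E^{(1)}+F^{(2)}+G^{(3)}$. Any two of them agree in one coordinate, whose
part of the profile can be deleted by Lemma \ref{lma1}.1. They therefore
compare exactly as the three differences do, so $\sqsubseteq$ is transitive.

Write $[a,p,E]$ for the equivalence class of a difference. The classes are
linearly ordered. Fix a world $w$ and put $0=[w,w,\emptyset]$.

\begin{mylma}\label{lma3}
\begin{enumerate}
\item If $[a,p,E_j]\leq[b,q,F_j]$ for all $j$, then
$[a,p,\sum_jE_j]\leq[b,q,\sum_jF_j]$, strictly if some hypothesis is strict.
\item $[a,p,E]\leq0$ iff $a\leq_Ep$, and $[a,p,E]\geq0$ iff $p\leq_Ea$.
\item $[a,p,E]\leq[b,p,E]$ iff $a\leq_Eb$, and $[a,p,E]\leq[a,q,E]$ iff
$q\leq_Ep$.
\item If $a\approx_{E+F}p$, then $[a,p,E]=[p,a,F]$.
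\end{enumerate}
\end{mylma}
{\bf Proof}: Part 1 is S4 and S5 for the worlds $(a,q)$ and $(p,b)$. Part 2 is
P1. For part 3, the profile is $E^{(1)}+E^{(2)}$, under which
$(a,p)\sim(p,a)$. The two comparisons thus reduce to that of $(p,a)$ with
$(p,b)$ and that of $(a,q)$ with $(a,p)$, and Lemma \ref{lma2}.1 applies.

For part 4, we must show that $(a,a)$ and $(p,p)$ are tied under
$E^{(1)}+F^{(2)}$. By P2 they compare in the same way under $F^{(1)}+E^{(2)}$.
The sum of these two profiles ties them, by Lemma \ref{lma2}.1. By S5 the
comparison cannot be strict. $\Box$

\medskip\noindent{\em Step 2: the distance.}
Since $W$ is finite, there are countably many classes. We identify those that
are at least $0$ with nonnegative rationals, preserving the order and $0$. Put
\[d(a,b)=[a,b,\{b\}].\]
By Lemma \ref{lma3}.2, this is zero for $a=b$ and positive otherwise. It is
symmetric by Lemmas \ref{lma1}.2 and \ref{lma3}.4. We claim that
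\begin{equation}\label{eq2}
[a,p,U]=d(a,U)\quad\mbox{whenever }p\in U.
\end{equation}
Choose $u\in U$ with $a\approx_{U+\{a\}}u$. Parts 3 and 4 of Lemma \ref{lma3}
give
\[[a,p,U]=[a,u,U]=[u,a,\{a\}]=d(u,a).\]
For every $v\in U$, Lemma \ref{lma1} gives $u\leq_{U+\{a\}}v$ and then
$u\leq_{\{a\}}v$. Hence $d(u,a)\leq d(v,a)$ by Lemma \ref{lma3}.3. This proves
(\ref{eq2}).

\medskip\noindent{\em Step 3: the cost of a profile.}
For each $a$, choose a world $a^*$ maximizing $d(a,\cdot)$. Put
$U^a=U\cup\{a^*\}$, so that $d(a,U^a)=d(a,U)$. Define $E^a$ member by member,
and let
\[c(a,E)=[a,a^*,E^a].\]
As $a^*\in\bigcap E^a$, this is nonnegative, and it is zero if $a\in\bigcap E$.
By (\ref{eq2}), $c(a,U)=d(a,U)$. Lemma \ref{lma3}.1 now gives
\begin{gather}
d(a,U_j)\leq d(b,V_j)\mbox{ for all }j\quad\mbox{implies}\quad
c\Bigl(a,\sum_jU_j\Bigr)\leq c\Bigl(b,\sum_jV_j\Bigr),\label{eq3}\\
c(a,E)\leq c(a,E+F).\label{eq4}
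\end{gather}
We next show that
\begin{equation}\label{eq5}
a\leq_Eb\quad\mbox{iff}\quad c(a,E)\leq c(b,E).
\end{equation}
Put $x=(a,b^*,b)$, $y=(a^*,b,a)$, and
\[H(E)=(E^a)^{(1)}+(E^b)^{(2)}+E^{(3)}.\]
For a single state $U$, choose $u\in U$ and let $z=(a,b,u)$. Under $H(U)$, the
worlds $x$ and $z$ compare as $[b,u,U]$ and $[b,b^*,U^b]$ do. Both of these
equal $d(b,U)$ by (\ref{eq2}). Likewise $z$ and $y$ compare as $[a,a^*,U^a]$
and $[a,u,U]$ do, and both equal $d(a,U)$. Thus $x\sim_{H(U)}y$, and S4 gives
$x\sim_{H(E)}y$.

Finally let $v=(a^*,b,b)$. Then $x\preceq_{H(E)}v$ iff $c(a,E)\leq c(b,E)$,
whereas $y\preceq_{H(E)}v$ iff $a\leq_Eb$. This proves (\ref{eq5}).

\medskip\noindent{\em Step 4: the aggregation function.}
For nonnegative reals $t_1,\ldots,t_m$, let $f(t_1,\ldots,t_m)$ be the largest
element of the finite set
\[\{t_1,\ldots,t_m\}\cup
\{c(b,V_1+\cdots+V_m)\mid d(b,V_j)\leq t_j\mbox{ for all }j\}.\]
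This function is symmetric and non-decreasing, vanishes exactly on tuples of
zeros, and satisfies $f(t)=t$. For $E=U_1+\cdots+U_m$, (\ref{eq3}) and
(\ref{eq4}) give
\[f(d(a,U_1),\ldots,d(a,U_m))=c(a,E).\]
The theorem follows from (\ref{eq5}). $\Box$

\subsection{Proof of Theorem \ref{thm3}}

Suppose that $\leq$ is the leximax assignment of $d$. On $W^3$, take the
leximax assignment of $D(x,y)=\max_id(x_i,y_i)$. It is syncretic by Example
\ref{ex1} and Proposition \ref{prop1}. It satisfies P2, and it satisfies P1
because $D(x,U^{(i)})=d(x_i,U)$. For $x\in U$ and $y\in V$, the relation
$x\prec_{U+V}y$ means that $D(x,V)<D(y,U)$. This implies $x\prec_{U+mV}y$, so
Min holds.

Conversely, take a third power satisfying Min, and let $d$ and $c$ be as in the
preceding proof. Suppose that $d(a,U)<d(b,V)$. Then $(a,b^*)\prec(a^*,b)$ under
$(V^b)^{(2)}+(U^a)^{(1)}$. The first of these worlds belongs to $(V^b)^{(2)}$
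and the second to $(U^a)^{(1)}$. Hence Min gives
\begin{equation}\label{eq6}
c(a,mU)<c(b,V)\quad\mbox{for every }m\geq1.
\end{equation}

Given $a$, $b$ and $E$, enumerate $E$ as $U_1,\ldots,U_m$ with $d(a,U_j)$
non-increasing, and as $V_1,\ldots,V_m$ with $d(b,V_j)$ non-increasing. If the
two lists of distances are equal, then $a\approx_Eb$ by (\ref{eq3}) and
(\ref{eq5}). Otherwise let $j$ be the first position where they differ, say
with $d(a,U_j)<d(b,V_j)$. By (\ref{eq3}), (\ref{eq6}) and (\ref{eq4}),
\begin{align*}
c(a,U_j+\cdots+U_m)&\leq c(a,(m-j+1)U_j)\\
&<c(b,V_j)\leq c(b,V_j+\cdots+V_m).
\end{align*}
Adding the first $j-1$ terms by Lemma \ref{lma3}.1 gives $c(a,E)<c(b,E)$, so
$a<_Eb$. Thus $\leq$ is the leximax assignment of $d$. $\Box$

\subsection{Proof of Theorem \ref{thm4}}

Let $T=\{1,\ldots,3k+1\}$, and choose distinct worlds $u^+,u^-$ for all $u\in
T$. We first choose reals $\ell_{uv}\in(0,1)$, for $u\neq v$ in $T$, with two
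properties.
\begin{description}
\item[(i)] $\sum_{u\neq v}\ell_{uv}=\sum_{u\neq v}\ell_{vu}$ for every $v$.
\item[(ii)] If $z_0+\sum z_{uv}\ell_{uv}=0$ with integer coefficients, then
$z_0=0$ and there are reals $c_u$ with $z_{uv}=c_u-c_v$.
\end{description}
The solutions of (i) form the orthogonal complement of the space of vectors
$(c_u-c_v)$, and they include the constant vector $1/2$. Each relation
forbidden by (ii) holds on a proper, possibly empty, affine subspace of this
solution space. Countably many such subspaces cannot cover an open subset of
it, so the choice is possible.

Order ${\mathbb R}\times{\mathbb Z}$ lexicographically, identify $r$ with
$(r,0)$, and let $\varepsilon=(0,1)$. For each $t\in T$ and $u\neq v$, put
\[d_t(u^+,v^-)=d_t(v^-,u^+)=\left\{\begin{array}{ll}
\ell_{uv}+\varepsilon&\mbox{if }v=t,\\
\ell_{uv}&\mbox{otherwise}.\end{array}\right.\]
All other pairs of distinct worlds have distance $1$. On $W^k$, let
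$D_t(x,y)=\sum_id_t(x_i,y_i)$. Call $t$ {\em free\/} for $x$ if neither $t^+$
nor $t^-$ is a coordinate of $x$.

\begin{mylma}\label{lma4}
The points of a state that are $D_t$-nearest to $x$ are the same for all $t$
free for $x$. The comparison of $D_t(x,F)$ with $D_t(y,F)$ is the same for all
$t$ free for both $x$ and $y$.
\end{mylma}
{\bf Proof}: Let $t\neq t'$, and consider an integer combination
\[z_0+\sum z_{uv}\,d_t(u^+,v^-)\quad\mbox{with }z_{tt'}=0.\]
Its sign is unchanged when $d_t$ is replaced by $d_{t'}$. This is clear if its
real part is nonzero. Otherwise $z_{uv}=c_u-c_v$ by (ii), and $c_t=c_{t'}$. The
coefficient of $\varepsilon$ is then $\sum_uc_u-|T|c_t$, which is the same for
$t'$.

If $t$ and $t'$ are free for $x$, the pair $\{t^+,t'^-\}$ contains no
coordinate of $x$. So the difference of two distances from $x$ is a combination
of the above kind, which proves the first assertion. If $t$ and $t'$ are also
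free for $y$, choose common nearest points for $x$ and for $y$ in each member
of $F$. Then $D_t(y,F)-D_t(x,F)$ is again such a combination, with the same
coefficients for $t$ and $t'$. $\Box$

\medskip
Any three worlds of $W^k$ have a common free index, because $|T|>3k$. Define
$x\preceq_Fy$ by $D_t(x,F)\leq D_t(y,F)$, for $t$ free for both. On any three
worlds this agrees, for all profiles, with one additive assignment. It
therefore consists of total pre-orders satisfying S1, S2, S4 and S5. For S3,
given $x\in U$, choose $y\in V$ nearest to $x$ for the indices free for $x$.
With $t$ free for both, $D_t(y,U)\leq D_t(y,x)=D_t(x,V)$, as required.

The same construction with one coordinate and the same $T$ defines a syncretic
assignment $\leq$ on $W$. Property P2 is clear, and P1 follows from
$D_t(x,U^{(i)})=d_t(x_i,U)$. Thus $\preceq$ is a $k$-th power of $\leq$.

Suppose that $\leq$ were additive, with a distance $d$. For $u\neq v$ we have
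$u^+<_{\{v^-\}}v^+$ and $u^-<_{\{v^+\}}v^-$. So $d(u^+,v^-)$ and $d(v^+,u^-)$
are both less than $d(v^+,v^-)$. For the profile
\[E_v=\sum_{u\neq v}\bigl(\{u^+,v^+\}+\{u^-,v^-\}\bigr),\]
it follows that
\[d(v^-,E_v)=\sum_{u\neq v}d(u^+,v^-),\qquad
d(v^+,E_v)=\sum_{u\neq v}d(v^+,u^-).\]
The same formulas hold for each $d_t$. For $t\neq v$, property (i) gives
$d_t(v^+,E_v)=d_t(v^-,E_v)+\varepsilon$. Hence $v^-<_{E_v}v^+$, and so
$d(v^-,E_v)<d(v^+,E_v)$ for every $v$. But when we sum over $v$, both sides
become the sum of all $d(u^+,v^-)$ with $u\neq v$. This is a contradiction.
$\Box$

\subsection{Proof of Theorem \ref{thm5}}

Let $\rho(a,b)$ be the number of steps between $a$ and $b$ on the cycle
${\mathbb Z}_n$. We call the pairs $\{i,i+1\}$ {\em edges}. Let $\Gamma$ be the
free abelian group with generators $\eta$, $\varepsilon$, $\lambda$, and one
generator $g_{ab}$ for each unordered pair with $\rho(a,b)\geq3$. Order it
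lexicographically so that
\[0<\eta\ll\varepsilon\ll g_{ab}\ll\lambda,\]
where the $g_{ab}$ are arranged by $\ll$ in any fixed order.

For $t\in{\mathbb Z}_n$, let $h_t(i)\in\{0,\ldots,n-1\}$ be the residue of
$i-t$. Define
\[d_t(a,b)=\left\{\begin{array}{ll}
0&\mbox{if }a=b,\\
\lambda+h_t(i)\varepsilon&\mbox{if }\{a,b\}=\{i,i+1\},\\
\eta&\mbox{if }\rho(a,b)=2,\\
g_{ab}&\mbox{if }\rho(a,b)\geq3.
\end{array}\right.\]
The edges are the longest pairs. Their lengths are distinct and increase by
$\varepsilon$ at every vertex except $t$. Call $t$ {\em far\/} from $a$ if
$\rho(t,a)\geq4$. Exactly seven indices are not far from a given world.

\begin{mylma}\label{lma5}
The comparison of $d_t(a,E)$ with $d_t(b,E)$ is the same for all $t$ that are
far from at least one of $a,b$.
\end{mylma}
{\bf Proof}: Assume $a\neq b$. The value $d_t(a,U)$ is an edge length iff
$U\subseteq\{a-1,a+1\}$, and otherwise it does not depend on $t$. Hence only
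the coefficients of $\varepsilon$ in the two sums can depend on $t$. If the
sums differ in the coefficient of $\lambda$ or of some $g_{uv}$, those
coefficients decide the comparison. If neither sum contains $\lambda$, neither
depends on $t$.

In the remaining case, the sums have the same coefficient $r>0$ of $\lambda$
and the same coefficients of all the $g_{uv}$. Take $U\in E$ with
$U\subseteq\{a-1,a+1\}$, and let $u\in U$ be nearest to $b$. If
$\rho(b,u)\geq3$, then $g_{bu}$ occurs in $d_t(b,E)$. It cannot occur in
$d_t(a,E)$, since $a\notin\{b,u\}$. So $\rho(b,u)\leq2$, and therefore
$\rho(a,b)\leq3$.

Write $\{a,b\}=\{i,i+l\}$ with $1\leq l\leq3$. An index $t$ far from $a$ or
from $b$ is not among $i,\ldots,i+l$. Consequently
\[h_t(i-1+s)=h_t(i-1)+s\qquad(0\leq s\leq l+1).\]
Passing from one such $t$ to another adds the same amount to the lengths of all
edges at $a$ or $b$. It adds $r$ times this amount to each of the two sums, so
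their comparison is unchanged. $\Box$

\begin{mylma}\label{lma6}
The additive assignment of each $d_t$ satisfies {\rm Arb}.
\end{mylma}
{\bf Proof}: Let $(y_1,y_2)$, $(p_1,p_2)$ and $(q_1,q_2)$ be the distances of
$a$, $b$ and $c$, respectively, to $(U,V)$. The hypotheses are
\[y_1<p_1,\qquad y_2<q_2,\qquad p_1+p_2=q_1+q_2=:S,\]
and we must prove $y_1+y_2<S$. This is immediate if $b=c$, so assume $b\neq c$.

If a value $y$ of $d_t$ is not an edge length, every larger value exceeds $2y$.
Thus, if neither $y_1$ nor $y_2$ is an edge length, then $2y_1<S$ and $2y_2<S$,
and we are done.

Otherwise, exchanging $(U,b)$ with $(V,c)$ if necessary, assume that $y_1$ is
an edge length. Then so is $p_1$. Every point of $U$ is adjacent to both $a$
and $b$, and $a\neq b$. So $U=\{u\}$, and $a,b$ are the two neighbors of $u$.
Since $c\notin\{a,b\}$, the value $q_1$ is not an edge length.

Comparing the coefficients of $\lambda$ in $p_1+p_2=q_1+q_2$ shows that $q_2$
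is an edge length and $p_2$ is not. Comparing those of $\varepsilon$ then gives
$q_2=p_1$. As edge lengths are distinct, the edge from $c$ to its nearest point
of $V$ is $\{b,u\}$. Hence $c=u$ and $b\in V$. Therefore
\[y_2\leq d_t(a,b)=\eta<\varepsilon\leq p_1-y_1,\]
and $y_1+y_2<p_1\leq S$. $\Box$

\medskip
Using Lemma \ref{lma5}, define $a\leq_Eb$ by $d_t(a,E)\leq d_t(b,E)$, for any
$t$ far from $a$ or from $b$. If $t$ is far from $a$, then {\em all\/}
comparisons involving $a$ agree with those of $d_t$. This gives S3.

Given three worlds $a,b,c$, there is a $t$ far from both $a$ and $b$, because
$n\geq15$. On these three worlds, $\leq$ agrees with the additive assignment of
$d_t$ for every profile. So each $\leq_E$ is a total pre-order, and S1, S2, S4,
S5 and Arb hold.

For part 1 of the theorem, take $t$ far from $a-1$. Then $t\neq a$, so
$d_t(a-1,a)<d_t(a,a+1)$. This means $a-1<_{\{a\}}a+1$.

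For part 2, queries with an empty constraint may be ignored. For each remaining
query $(E_j,\mu_j)$, choose a world $a_j$ in its answer. Since $7m<n$, some $t$
is far from all the $a_j$. The comparisons of $a_j$ with the members of $\mu_j$
are the same under $\leq$ and under $d_t$. Hence $a_j$ is minimal for both, and
the same members are tied with it. So the additive assignment of $d_t$ gives
the same answers, and it satisfies Arb by Lemma \ref{lma6}. $\Box$

\end{document}
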